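# A short proof of a corrected convergence theorem for split equality fixed point problems with quasi-φ-nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chidume, Adam and Adamu stated a strong convergence theorem for an inertial algorithm for consistent split equality fixed point problems with closed quasi-$\phi$-nonexpansive mappings in $p$-uniformly convex and uniformly smooth Banach spaces. We show that the statement is false, even in Hilbert spaces, for two independent reasons. We then give a short proof of a corrected theorem for the same spaces, mappings and step sizes, assuming that the relaxation parameters satisfy $\liminf a_n<1$. Under this assumption, which cannot be omitted, the original algorithm converges to a solution exactly when it is well defined and bounded. If its two cutting inequalities are replaced by their sum, it is always well defined and converges to a solution. The proof rests on two algebraic identities and an elementary lemma on midpoints.

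*2020 Mathematics Subject Classification.* 47H09, 47H05, 47J25.

*Key words and phrases.* Split equality problem, quasi-$\phi$-nonexpansive mapping, shrinking projection, counterexample.

## 1. Introduction

Let $E_1,E_2,E_3$ be real Banach spaces, and let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded linear operators. Given nonempty closed convex sets $C\subset E_1$ and $Q\subset E_2$, the *split equality problem* (SEP), posed in Hilbert spaces by Moudafi [9], is to

$$\text{find } x\in C,\ y\in Q \text{ with } Ax=By. \tag{1.1}$$

Write $F(T)$ for the fixed point set of a mapping $T$. For $T:E_1\to E_1$ and $S:E_2\to E_2$, the *split equality fixed point problem* (SEFPP) asks for a point of

$$\Gamma=\{(x,y)\in F(T)\times F(S): Ax=By\}. \tag{1.2}$$

In 2008, Takahashi, Takeuchi and Kubota [12] introduced the shrinking projection method, which gives strong convergence to a fixed point without compactness assumptions. Kimura and Takahashi [8] analysed it in Banach spaces by means of Mosco convergence. Inertial versions were treated by Zhou, Tan and Li [15] for split common fixed point problems in $p$-uniformly convex and uniformly smooth spaces, and recently by Uba [13] for Bregman distances.

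The SEFPP was studied in 2-uniformly convex spaces in [6] and [1]. In 2023, Chidume, Adam and Adamu [5, Theorem 3.1] asserted that an inertial shrinking projection algorithm converges strongly to a point of $\Gamma$ in $p$-uniformly convex and uniformly smooth spaces. Their algorithm is (3.7) below, with the rule (3.8).

**Remark 1.1.** That theorem is false as printed, for two reasons.

(a) The algorithm shrinks sets $C_n\subset E_1$ and $Q_n\subset E_2$ by two separate inequalities. Step 2 of the proof in [5] shows only that points of $\Gamma$ satisfy the *sum* of these inequalities. In Example 5.1 the algorithm is defined for all $n$, but it discards the only solution at the first step, for every admissible choice of parameters.

(b) The relaxation parameters are only required to satisfy $0<a_n<1$. In Example 5.2 they tend to $1$, and the iterates converge to a point outside $\Gamma$.

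The purpose of this paper is to correct the theorem and to prove the corrected version simply. We keep the spaces, mappings and step sizes of [5], and assume $\liminf a_n<1$. A single argument then gives the full conclusion of [5] for the algorithm with the summed inequality, and determines exactly when that conclusion holds for the printed algorithm. Remark 3.2 compares the argument with earlier proofs.

## 2. Preliminaries

Let $E$ be a smooth real Banach space and let $s>1$. The *duality mapping* $J_s:E\to E^*$ is determined by $\langle x,J_sx\rangle=\|x\|^s$ and $\|J_sx\|=\|x\|^{s-1}$. We use the textbook fact that $J_s$ is a norm-to-norm continuous bijection when $E$ is uniformly convex and uniformly smooth.

The space $E$ is *$p$-uniformly convex* if its modulus of convexity satisfies $\delta_E(\epsilon)\ge c\epsilon^p$ for some $c>0$. The step size condition in [5] is stated in terms of a constant $\kappa_p>0$ such that, for $E=E_1$ and $E=E_2$,

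$$\|J_p^{-1}f-J_p^{-1}g\|\le\kappa_p\|f-g\|^{\frac1{p-1}},\qquad f,g\in E^*. \tag{2.3}$$

Thus (2.3) is part of the hypothesis on the step size, both there and here. Such a constant exists because a smooth $p$-uniformly convex space satisfies $\langle x-y,J_px-J_py\rangle\ge c'\|x-y\|^p$ for some $c'>0$ (Xu [14]).

Put

$$\phi_s(x,y)=\|x\|^s-s\langle x,J_sy\rangle+(s-1)\|y\|^s,\qquad \Delta_s(x,y)=\|x\|^s+\|y\|^s-2\Big\|\frac{x+y}2\Big\|^s.$$

Both functions vanish when $x=y$. They are nonnegative, by Young's inequality and by convexity, respectively. Expanding the definitions gives the three-point identity (cf. [4])

$$\phi_s(x,y)-\phi_s(x,z)-s\langle z-x,J_sy-J_sz\rangle=\phi_s(z,y)\ge0 \tag{2.4}$$

and the midpoint identity

$$\Delta_s(x,y)=\phi_s(x,z)+\phi_s(y,z)-2\phi_s\Big(\frac{x+y}2,z\Big). \tag{2.5}$$

Taking $z=y$ in (2.5), we get

$$\Delta_s(x,y)\le\phi_s(x,y). \tag{2.6}$$

**Definition 2.1.** Fix $p>1$. As in [5], a mapping $T:E\to E$ is *quasi-$\phi$-nonexpansive* if $F(T)\ne\emptyset$ and $\phi_p(x,Ty)\le\phi_p(x,y)$ for all $x\in F(T)$ and $y\in E$. It is *closed* if its graph is norm closed.

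The following form of uniform convexity is classical (cf. [14], and [7] for the analogous statement about $\phi_2$).

**Lemma 2.1.** *Let $E$ be uniformly convex and let $s>1$. If $\{x_k\}$ is bounded and $\Delta_s(x_k,y_k)\to0$, then $x_k-y_k\to0$.*

*Proof.* Since $\Delta_s(x,y)\ge\|y\|^s-2^{1-s}(\|x\|+\|y\|)^s$ and $2^{1-s}<1$, the sequence $\{y_k\}$ is bounded. It therefore suffices to consider subsequences along which $\|x_k\|\to a$, $\|y_k\|\to b$ and $\|(x_k+y_k)/2\|\to c$. Then

$$\frac{a^s+b^s}2=c^s\le\Big(\frac{a+b}2\Big)^s,$$

so $a=b=c$ by strict convexity of $t\mapsto t^s$. If $c=0$, we are done. Otherwise the midpoints of the unit vectors $x_k/\|x_k\|$ and $y_k/\|y_k\|$ have norms tending to $1$. By uniform convexity the difference of these unit vectors tends to $0$, and hence so does $x_k-y_k$. $\square$

**Notation for pairs.** Let $E_1,E_2$ be smooth and uniformly convex. On $E_1\times E_2$ we let $J_s$ act coordinatewise, and we define $\langle\cdot,\cdot\rangle$, $\phi_s$ and $\Delta_s$ by summing over the two coordinates. Then (2.4)–(2.6) and Lemma 2.1 hold for pairs.

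**Definition 2.2** (cf. Alber [2]). Let $K\subset E_1\times E_2$ be nonempty, closed and convex. The *generalized projection* $\Pi_K\xi$ is the minimizer of $\phi_2(\cdot,\xi)$ over $K$.

The minimizer exists and is unique, because this function is continuous, strictly convex and coercive on a reflexive space. For a product set, $\Pi_{C\times Q}(x,y)=(\Pi_Cx,\Pi_Qy)$, where $\Pi_C$ and $\Pi_Q$ are the generalized projections used in [5].

## 3. Main results

We write $J_p$ for the duality mapping of each of the three spaces. Choose $x_0,x_1\in E_1$ and $y_0,y_1\in E_2$, and put $K_1=E_1\times E_2$. For $n\ge1$, let

$$\begin{cases}
w_n=x_n+\alpha_n(x_n-x_{n-1}),\quad t_n=y_n+\alpha_n(y_n-y_{n-1}),\\
e_n=J_p(Aw_n-Bt_n),\\
u_n=J_p^{-1}(J_pw_n-\gamma A^*e_n),\quad v_n=J_p^{-1}(J_pt_n+\gamma B^*e_n),\\
r_n=J_p^{-1}\big(a_nJ_pu_n+(1-a_n)J_pTu_n\big),\\
z_n=J_p^{-1}\big(a_nJ_pv_n+(1-a_n)J_pSv_n\big),\\
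(x_{n+1},y_{n+1})=\Pi_{K_{n+1}}(x_1,y_1).
\end{cases}\tag{3.7}$$

The sets $K_n$ are formed either by the *separate rule*

$$K_{n+1}=\{(u,v)\in K_n:\ \phi_p(u,r_n)\le\phi_p(u,w_n),\ \ \phi_p(v,z_n)\le\phi_p(v,t_n)\} \tag{3.8}$$

or by the *joint rule*

$$K_{n+1}=\{(u,v)\in K_n:\ \phi_p(u,r_n)+\phi_p(v,z_n)\le\phi_p(u,w_n)+\phi_p(v,t_n)\}. \tag{3.9}$$

Under (3.8), each $K_n$ is a product $C_n\times Q_n$, and (3.7) is exactly the algorithm of [5]. The inequality in (3.9) appears in the proof in [5], but not in the algorithm.

### 3.1. Strong convergence theorem

**Theorem 3.1.** *Let $E_1,E_2$ be $p$-uniformly convex and uniformly smooth real Banach spaces, $p>1$, and let $E_3$ be a smooth real Banach space. Let $A:E_1\to E_3$ and $B:E_2\to E_3$ be nonzero bounded linear operators. Let $T:E_1\to E_1$ and $S:E_2\to E_2$ be closed and quasi-$\phi$-nonexpansive, with $\Gamma\ne\emptyset$. Suppose that $\{\alpha_n\}\subset\mathbb R$ is bounded, that $\{a_n\}\subset[0,1]$ satisfies $\liminf a_n<1$, and that, with $\kappa_p$ as in (2.3),*

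$$0<\gamma<\left[\frac1{\kappa_p\big(\|A\|^{\frac p{p-1}}+\|B\|^{\frac p{p-1}}\big)}\right]^{p-1}. \tag{3.10}$$

(i) *Under the joint rule (3.9), the sequence $\{(x_n,y_n)\}$ is defined for all $n$ and converges strongly to a point of $\Gamma$.*

(ii) *Under the separate rule (3.8), it converges strongly to a point of $\Gamma$ if and only if it is defined for all $n$ and is bounded.*

*Proof.* Necessity in (ii) is clear, so in case (ii) we assume that the sequence is defined and bounded. Write

$$\xi_n=(x_n,y_n),\quad\omega_n=(w_n,t_n),\quad\eta_n=(u_n,v_n),\quad\rho_n=(r_n,z_n),$$

and set $L(x,y)=Ax-By$ and $U(x,y)=(Tx,Sy)$. Then $e_n=J_pL\omega_n$, and

$$J_p\eta_n=J_p\omega_n-\gamma L^*e_n,\qquad J_p\rho_n=a_nJ_p\eta_n+(1-a_n)J_pU\eta_n. \tag{3.11}$$

Condition (3.10) says that

$$\theta:=\kappa_p\gamma^{\frac1{p-1}}\big(\|A\|^{\frac p{p-1}}+\|B\|^{\frac p{p-1}}\big)<1.$$

Fix $\zeta\in\Gamma$. The proof has three steps.

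**Step 1.** *Whenever $\xi_n$ is defined,*

$$\phi_p(\zeta,\omega_n)-\phi_p(\zeta,\rho_n)\ge p\gamma(1-\theta)\|L\omega_n\|^p. \tag{3.12}$$

Apply (2.4) with $x=\zeta$ and $z=\rho_n$, first for $y=\eta_n$ and then for $y=U\eta_n$. Average with weights $a_n$ and $1-a_n$. The pairings cancel by (3.11), so

$$\phi_p(\zeta,\rho_n)\le a_n\phi_p(\zeta,\eta_n)+(1-a_n)\phi_p(\zeta,U\eta_n)\le\phi_p(\zeta,\eta_n).$$

Since $\|e_n\|=\|L\omega_n\|^{p-1}$, inequality (2.3) gives

$$\|L\omega_n-L\eta_n\|\le\|A\|\|w_n-u_n\|+\|B\|\|t_n-v_n\|\le\theta\|L\omega_n\|.$$

Now (2.4) with $(x,y,z)=(\zeta,\omega_n,\eta_n)$, together with $L\zeta=0$, yields

$$\phi_p(\zeta,\omega_n)-\phi_p(\zeta,\eta_n)\ge p\gamma\langle L\eta_n,e_n\rangle\ge p\gamma(1-\theta)\|L\omega_n\|^p.$$

This proves (3.12).

**Step 2.** *The sequence $\{\xi_n\}$ converges to a point $\xi^*\in\bigcap_nK_n$.*

The sets $K_n$ are closed and convex, because the inequalities defining them are continuous and affine in $(u,v)$. The point $\xi_n$ minimizes the coercive function $h=\phi_2(\cdot,\xi_1)$ over $K_n$. In case (i), induction and (3.12) give $\zeta\in K_n$, so $\xi_n$ is defined and $h(\xi_n)\le h(\zeta)$ for all $n$.

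In both cases, therefore, $\{\xi_n\}$ is bounded, and $\{h(\xi_n)\}$ is bounded and nondecreasing. For $m\ge n$ the midpoint of $\xi_m$ and $\xi_n$ lies in $K_n$, where $h\ge h(\xi_n)$. Hence (2.5) gives

$$\Delta_2(\xi_m,\xi_n)\le h(\xi_m)-h(\xi_n)\to0\qquad(m\ge n\to\infty).$$

By Lemma 2.1, $\{\xi_n\}$ is a Cauchy sequence. Its limit $\xi^*$ lies in every $K_n$, since these sets are closed and decreasing.

**Step 3.** *The limit $\xi^*$ belongs to $\Gamma$.*

Since $\{\alpha_n\}$ is bounded, $\omega_n\to\xi^*$. Under either rule, (2.6) and $\xi^*\in K_{n+1}$ give

$$\Delta_p(\xi^*,\rho_n)\le\phi_p(\xi^*,\rho_n)\le\phi_p(\xi^*,\omega_n)\to0.$$

So $\rho_n\to\xi^*$ by Lemma 2.1, and the left side of (3.12) tends to $0$. Thus $L\xi^*=\lim L\omega_n=0$ and $e_n\to0$. By (3.11),

$$J_p\eta_n\to J_p\xi^*,\qquad(1-a_n)(J_pU\eta_n-J_p\eta_n)=J_p\rho_n-J_p\eta_n\to0.$$

Take a subsequence on which $1-a_n$ is bounded away from $0$. Along it, continuity of $J_p^{-1}$ gives $\eta_n\to\xi^*$ and $U\eta_n\to\xi^*$. Since $U$ is closed, $U\xi^*=\xi^*$. Hence $\xi^*\in\Gamma$. $\square$

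**Corollary 3.1.** *Let $1<q<\infty$ and $p=\max\{2,q\}$. Let each of $E_1,E_2$ be $l_q$, $L_q(\Omega)$ or $W_q^m(\Omega)$, the last with the norm $(\sum_{|\beta|\le m}\|D^\beta f\|_q^q)^{1/q}$. Under the remaining hypotheses of Theorem 3.1, conclusions* (i) *and* (ii) *hold.*

*Proof.* These spaces are $p$-uniformly convex and uniformly smooth. $\square$

**Remark 3.2.** The overall plan is that of the shrinking projection method [12]. Testing the defining inequality of $K_{n+1}$ at the limit point, and using only $\liminf a_n<1$, follow Kimura and Takahashi [8]. The operator $L$ is a familiar device for the SEP; see, e.g., [11]. The midpoint argument is the classical one for nearest points in uniformly convex spaces.

The simplification consists in removing the auxiliary results on which the earlier proofs depend.

- To obtain convergence of the iterates, [5], [13] and [15] use the Pythagorean inequality for generalized or Bregman projections, followed by a result that converts Bregman distances into norms. The proof in [8] uses a convergence theorem for projections onto Mosco convergent sets. Here (2.5) and Lemma 2.1 replace these results. They handle both the exponent $2$ of the projection and the exponent $p$ of the cuts.
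- For the descent estimate, [5] uses a further functional $V_p$, its convexity and a perturbation inequality for it. The proof in [15] uses a convexity lemma and a smoothness inequality in the dual space. Here both halves of the estimate come from (2.4) and the step size hypothesis.
- Step 3 needs no weak limits, no Kadec–Klee argument and no uniform continuity of duality mappings. It uses no continuity of $J_p$ on $E_3$, so the uniform smoothness of $E_3$ assumed in [5] is unnecessary.

## 4. Applications

### 4.1. Split equality variational inclusion problem

Let $M$ be a maximal monotone operator on a uniformly convex and uniformly smooth space $E$, and let $r>0$. By Browder's surjectivity theorem [3], $J_p+rM$ has range $E^*$. Since $J_p$ is strictly monotone, the resolvent $Q_r^M=(J_p+rM)^{-1}J_p$ is a single-valued mapping defined on all of $E$.

**Theorem 4.2.** *Let the spaces, the operators $A,B$ and the parameters be as in Theorem 3.1, and let $r>0$. Let $M$ and $N$ be maximal monotone operators on $E_1$ and $E_2$ such that*

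$$\Sigma=\{(x,y)\in M^{-1}(0)\times N^{-1}(0):Ax=By\}\neq\emptyset.$$

*Then (3.7) with the joint rule, $T=Q_r^M$ and $S=Q_r^N$ converges strongly to a point of $\Sigma$.*

*Proof.* We have $z=Q_r^My$ if and only if $(J_py-J_pz)/r\in Mz$. Hence $F(Q_r^M)=M^{-1}(0)$. Also, $Q_r^M$ is closed, because $J_p$ is continuous and the graph of $M$ is closed. For $x\in M^{-1}(0)$, monotonicity gives $\langle z-x,J_py-J_pz\rangle\ge0$, so $\phi_p(x,z)\le\phi_p(x,y)$ by (2.4). The same holds for $N$, and Theorem 3.1(i) applies. $\square$

### 4.2. Split equality problem

**Theorem 4.3.** *Let the spaces, the operators $A,B$ and the parameters be as in Theorem 3.1, and suppose that (1.1) has a solution. Let $Tx$ minimize $\phi_p(\cdot,x)$ over $C$, and let $Sy$ minimize $\phi_p(\cdot,y)$ over $Q$. Then (3.7) with the joint rule converges strongly to a solution of (1.1).*

*Proof.* The normal cone operators of $C$ and $Q$ are maximal monotone [10], and their zero sets are $C$ and $Q$. By the first-order optimality condition, their resolvents are $T$ and $S$. Apply Theorem 4.2. $\square$

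## 5. Counterexamples

In both examples $E_1=E_2=E_3$ is a Hilbert space, $p=2$, $\kappa_2=1$, $A=B=I$ and $0<\gamma<\frac12$. Thus $\phi_2(x,y)=\|x-y\|^2$, the mapping $\Pi_K$ is the metric projection, and

$$u_n=(1-\gamma)w_n+\gamma t_n,\qquad v_n=\gamma w_n+(1-\gamma)t_n.$$

Both examples satisfy every hypothesis of [5, Theorem 3.1].

**Example 5.1** (the separate rule fails). In $l_2$, let $T=S$ be the right shift. It is a linear isometry whose only fixed point is $0$. So it is closed and quasi-$\phi$-nonexpansive, and $\Gamma=\{(0,0)\}$. Take

$$x_0=x_1=0,\qquad y_0=y_1=(1,0,0,\dots),$$

with arbitrary $a_n,\alpha_n\in(0,1)$. Use the rule (3.8), and write $K_n=C_n\times Q_n$.

We have $w_1=0$ and $r_1=\gamma(a_1,1-a_1,0,\dots)\ne0$. The closed set $C_2=\{u:\|u-r_1\|\le\|u\|\}$ therefore omits $0$, while it contains $x_n$ for $n\ge2$. Hence *the iterates cannot converge to a point of $\Gamma$*.

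It remains to check that the algorithm does generate an infinite sequence. Call a nonzero finitely supported vector *positive* if its last nonzero coordinate is positive. Call the index of that coordinate its *degree*, and put $\deg0=0$. A sum of positive vectors is positive, and its degree is the largest of their degrees. We prove by induction that $(x_k,y_k)$ is defined and that

$(*)$ either $x_k=x_{k-1}$, or $x_k$ is positive and $\deg x_k>\deg x_{k-1}$; and the same holds for $y_k$.

This is true for $k=1$. Suppose it is true for $1\le k\le n$. For these $k$, the vector $w_k$ is zero or positive, of degree $\deg x_k$, and $t_k$ is positive, of degree $\deg y_k$. So $u_k$ and $v_k$ are positive, of degree $m_k=\max\{\deg x_k,\deg y_k\}$. Because of the shift, $d_k=r_k-w_k$ and $z_k-t_k$ are positive, of degree $m_k+1$.

For suitable real numbers $c_k$,

$$C_{n+1}=\{u:\langle u,d_k\rangle\ge c_k,\ 1\le k\le n\}.$$

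This set contains $(\tau,\tau^2,\dots,\tau^{m_n+1},0,\dots)$ for large $\tau$, so $x_{n+1}$ is defined. The Karush–Kuhn–Tucker conditions for projection onto a polyhedron give

$$x_{n+1}=x_1+\sum_{k=1}^n\lambda_kd_k,$$

where $\lambda_k\ge0$, and $\lambda_k=0$ for inactive constraints. If $\lambda_n=0$, these conditions also characterize the projection onto $C_n$, so $x_{n+1}=x_n$. If $\lambda_n>0$, then $x_{n+1}$ is positive, of degree $m_n+1>\deg x_n$. The same argument applies to $y_{n+1}$, since $y_1$ is positive. This proves $(*)$ for $k=n+1$.

When $\liminf a_n<1$, Theorem 3.1(ii) shows that this sequence is unbounded. Thus boundedness cannot be omitted from that statement.

**Example 5.2** (the condition $0<a_n<1$ is insufficient). In $\mathbb R$, let $T=S=0$, so that $\Gamma=\{(0,0)\}$. Take

$$x_0=y_0=2,\qquad x_1=y_1=\tfrac32,\qquad\alpha_n=\tfrac14,\qquad a_n=\frac{2^{n+2}+1}{2^{n+2}+3}.$$

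We claim that $x_n=y_n=1+2^{-n}$ under either rule. If this holds up to the index $n$, then

$$w_n=t_n=u_n=v_n=1+3\cdot2^{-n-2},\qquad r_n=z_n=1+2^{-n-2}.$$

Put $b_n=(w_n+r_n)/2=1+2^{-n-1}$. These numbers decrease, so $K_{n+1}=(-\infty,b_n]^2$ under (3.8), and $K_{n+1}=\{(u,v):u+v\le2b_n\}$ under (3.9). The projection of $(\frac32,\frac32)$ onto either set is $(b_n,b_n)$, which proves the claim. Hence $(x_n,y_n)\to(1,1)\notin\Gamma$.

**Remark 5.3.** No other choice of product sets $C_n\times Q_n\supset\Gamma$ can repair the algorithm in general. If $T=S=A=B=I$ on $\mathbb R$, then $\Gamma$ is the diagonal, and the only product set containing it is $\mathbb R^2$. Projection onto this set never moves $(x_1,y_1)$, which is not a solution when $x_1\neq y_1$.
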